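# ASYMMETRIC STOCHASTIC USER EQUILIBRIUM WITH ELASTIC DEMAND AND LINK CAPACITY CONSTRAINTS AT NEARLY THE SAMPLING COST OF ONE NETWORK LOADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper bounds the simulation effort needed to solve the stochastic user equilibrium (SUE) problem with elastic demand, asymmetric link travel time functions and link capacity constraints. Let $Q$ be the total potential demand, and let $h$ be a reference flow no larger than $Q$ or any capacity. We assume a Lipschitz-continuous network loading, and travel time functions that remain monotone on a box of flows when each is rescaled by any factor within $1\pm\vartheta$. For $\varepsilon\le\min(\vartheta,1/2)$, we give an algorithm whose flows and multipliers, with high probability, satisfy the capacity and complementarity conditions exactly and the SUE equation to within $\varepsilon\sqrt{h(h+v_a)}$ on every link $a$. The error on each link thus scales with the square root of its own flow $v_a$, as in a single Monte Carlo loading, although the flows are unknown in advance.

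The expected number of simulated route choices is $\tilde O(\kappa Q/(h\varepsilon^2))$, where $\kappa$ measures the difficulty of estimating the elastic demand. Apart from $\kappa$, the network size and the Lipschitz constant enter only through logarithms. Deterministic inversions of the travel time functions are counted separately. For algorithms that access the perception errors only by sampling, a lower bound matches this count up to logarithmic factors, at every flow level from $h$ to $Q/2$.

**Key words:** Stochastic user equilibrium; Link capacity constraints; Asymmetric link travel time functions; Elastic demand; Sample complexity

## 1. INTRODUCTION

Traffic assignment rests on the deterministic user equilibrium of Wardrop (1952) and on the stochastic user equilibrium (SUE) of Daganzo and Sheffi (1977), in which drivers minimize a perceived travel time. Three features are often added to the SUE model: demand that responds to travel time, asymmetric interactions between links, and upper limits on link flows.

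Meng et al. (2014) treated the three features together. They formulated a variational inequality (VI) in the capacity multipliers, showed that it is solvable, monotone and Lipschitz-continuous on compact sets, and deduced the global convergence of a prediction-correction algorithm. That theorem presumes exact values of the VI mapping. Each value is an entire SUE, found by repeated network loadings, and under probit route choice each loading is itself a Monte Carlo simulation. They identified this nested simulation as the main obstacle to applications. We ask how much more simulation the equilibrium needs than a single loading of the same accuracy.

### 1.1 Relevant Studies

Averaging methods for the SUE problem go back to Sheffi and Powell (1982). Cantarella (1997) proved convergence with elastic demand and asymmetric costs. Capacity constraints were studied by Bell (1995) and Meng et al. (2008) for symmetric costs and fixed demand. More recently, Bagchi and Boyles (2026) obtained local linear convergence for logit SUE. Yao and Zhang (2026) extended the cost-space formulation of Baillon and Cominetti (2008) to asymmetric interactions, with globally convergent algorithms. These recent methods use deterministic loadings.

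The closest quantitative results concern stochastic monotone inclusions. Allen-Zhu (2018) introduced the accumulation of regularizers at successive centres. It was developed by Foster et al. (2019) and Chen and Luo (2024), and beyond Euclidean geometry by Bassily et al. (2024). Current bounds for a Euclidean residual $\varepsilon_0$ are $\tilde O(LR/\varepsilon_0+\sigma^2/\varepsilon_0^2)$ oracle calls (Lee and Kim, 2026; see also Ji et al., 2026, and Alacaoglu, 2026). Here $L$ is a Lipschitz constant, $R$ is the initial distance and $\sigma^2$ is the total variance of an unbiased oracle.

To resolve a link carrying flow $h$, these bounds must be applied with $\varepsilon_0$ of order $\varepsilon h$. With one sampled traveller per call, $\sigma^2$ can be $Q^2$ times the number of links on a path. The count is then quadratic in $Q/h$ and polynomial in the Lipschitz constant. Elastic demand also makes the natural oracle biased.

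A related literature treats resources with fixed supplies. Plotkin et al. (1995) gave iteration bounds for packing problems that are linear in the width, a ratio analogous to $Q/h$. Hsu et al. (2016) and Teng and Wang (2026) learn prices from a number of samples polynomial in the number of resources. There the scale of each resource is given. In traffic assignment, the scale of a link is its flow, which is an unknown of the problem.

### 1.2 Objective and Contributions

Our objective is the accuracy of one loading, link by link. With fixed demand, a loading of $Q/(h\varepsilon^2)$ sampled travellers estimates a flow $v_a$ with standard error about $\varepsilon\sqrt{hv_a}$.

Theorem 1 attains this order of accuracy in the full problem of Meng et al. (2014), under assumptions (A1)–(A4) below and for $\varepsilon\le\min(\vartheta,1/2)$. The sample is larger only by $\kappa$ and logarithmic factors. If the travel times are merely monotone, the result holds with capacities in place of flows. Corollary 1 recovers existence and global convergence without exact loadings. Theorem 2 gives the matching lower bound for sampling algorithms.

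The new ingredients are a penalty whose strength follows the current link flow, and a contraction argument for it that uses no fixed norm (Proposition 3). The other tools are borrowed:

- the accumulation of penalties, from Allen-Zhu (2018);
- the averaging of monotone pairs, from Burachik et al. (1999);
- betting updates with a grid of rates and a projection, from Orabona and Pál (2016), Koolen and van Erven (2015) and Cutkosky and Orabona (2018);
- randomized multilevel estimation, from Blanchet and Glynn (2015).

Section 2 states the problem. Section 3 builds the penalized model, and Section 4 gives the algorithm and the main theorem. Section 5 evaluates the constants in examples and proves the lower bound. Section 6 concludes.

## 2. PROBLEM DESCRIPTION

### 2.1 Notation and Assumptions

Let $A$ be the set of links, $m=|A|$, and let $W$ be the set of origin-destination (OD) pairs. Pair $w$ has a finite set $R_w$ of acyclic paths. Given link costs $c\in\mathbb R^m$, a traveller perceives path $r$ at cost $c_{wr}+\zeta_{wr}$, where $c_{wr}$ is the sum of its link costs, and takes the cheapest path. Let $S_w(c)$ be the expected minimum perceived cost and $P_{wa}(c)$ the probability of using link $a$. The demand is $\bar q_w\,d_w(S_w(c))$, so the network loading is

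$$x_a(c)=\sum_{w\in W}\bar q_w\,d_w(S_w(c))\,P_{wa}(c). \tag{1}$$

Links $a\in\bar A$ have capacities $H_a>0$, and $H_a=\infty$ on the other links. Put $Q=\sum_w\bar q_w$ and fix a reference flow $0<h\le\min(Q,\min_aH_a)$. Define

$$\rho=Q/h,\qquad U_a=\min(H_a,2Q),\qquad \mathcal V=\prod_a[0,U_a].$$

**(A1)** The travel time function $t$ is continuous on $\mathcal V$, with $t(v)\ge t^0\ge0$. For some $\vartheta\in[0,1]$ and all $v,v'\in\mathcal V$,

$$\langle t(v)-t(v'),v-v'\rangle\ge\vartheta\sum_a|t_a(v)-t_a(v')|\,|v_a-v_a'|. \tag{2}$$

Equivalently, $t$ stays monotone when each $t_a$ is multiplied by any factor in $[1-\vartheta,1+\vartheta]$. We call $\vartheta$ the *margin*. The value $\vartheta=0$ is plain monotonicity, and separable nondecreasing functions have $\vartheta=1$. A continuous positive definite Jacobian on $\mathcal V$ gives $\vartheta>0$ (Section 5.1). Meng et al. (2014) impose positive definiteness on the set of feasible flows, whereas we need (2) on the box $\mathcal V$.

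**(A2)** The errors are independent of the flows, $\mathbb E\max_r|\zeta_{wr}|\le\tau$, and $\zeta_{wr}-\zeta_{wr'}$ has no atoms for $r\ne r'$. Each $d_w:\mathbb R\to[0,1]$ is continuous, nonincreasing and tends to zero at $+\infty$.

Choose $\bar s>0$ with $d_w(\bar s)\le1/(4\rho)$ for all $w$, and set

$$M=\max\Big\{2\max_{v\in\mathcal V}\|t(v)\|_\infty,\ 4\rho(\bar s+\tau)\Big\},\qquad\mathcal C=\prod_a[t_a^0,M].$$

**(A3)** For some $\Lambda\ge1$, we have $\|x(c)-x(c')\|_\infty\le(\Lambda Q/M)\|c-c'\|_\infty$ on $\mathcal C$.

**(A4)** Let $\hat S_n$ be the mean minimum perceived cost of $n$ independent travellers of pair $w$. There is an integer $\kappa\ge1$ such that, for all $w$, $c\in\mathcal C$ and $n\ge\kappa$,

$$\mathbb E\big[d_w(\hat S_n)-d_w(S_w(c))\big]^2\le\frac\kappa n\Big(d_w(S_w(c))+\frac1\rho\Big). \tag{3}$$

Roughly, $\kappa$ travellers estimate the demand share as well as one Bernoulli trial does. A finite $\kappa$ exists for all Lipschitz demand functions and errors of finite variance (Section 5.1).

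A *simulated traveller* is one fresh draw of the errors for a chosen $w$ and $c\in\mathcal C$. It returns the chosen path and its perceived cost. For link-based errors with nonnegative perceived costs, this is one shortest path computation. The algorithm is given $t$, $d_w$, $\bar q_w$, $H$ and the constants above.

### 2.2 Generalized SUE Conditions

The generalized SUE conditions of Meng et al. (2014) ask for flows $v$ and multipliers $u$ such that

$$v=x(t(v)+u), \tag{4}$$

$$0\le v_a\le H_a,\qquad u_a\ge0,\qquad u_a=0\ \text{ whenever }v_a<H_a. \tag{5}$$

For $0<\varepsilon\le1/2$, we call $(v,u)$ an *$\varepsilon$-solution* if $v\in\mathcal V$, (5) holds exactly, and

$$|v_a-x_a(t(v)+u)|\le\varepsilon\,\omega_a(v_a),\qquad a\in A. \tag{6}$$

Two choices of the scale $\omega_a$ are treated together.

- **Flow scale**, used when $\varepsilon\le\vartheta$: $\omega_a(v_a)=\sqrt{h(h+v_a)}$. Put $\ell=1/2$.
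- **Capacity scale**, used for any $\vartheta\ge0$: $\omega_a(v_a)=\sqrt{h(h+U_a)}$. Put $\ell=0$.

In both cases $\omega_a$ is $\ell$-Lipschitz, and

$$2\varepsilon\ell\le\vartheta,\qquad h\le\sqrt{h(h+v_a)}\le\omega_a(v_a)\le\sqrt{3Qh}\quad\text{on }[0,U_a].$$

## 3. MATHEMATICAL MODEL

We work in the space of link costs, as do Baillon and Cominetti (2008) and Yao and Zhang (2026). Put

$$\mu=\frac{\varepsilon hM}{20\Lambda Q^2}.$$

The *supply* $z(c)$ is the solution $v\in\mathcal V$ of

$$\langle t(v)+\mu v-c,\;v'-v\rangle\ge0\qquad\text{for all }v'\in\mathcal V. \tag{7}$$

It exists and is unique, because (7) is a continuous, strongly monotone VI on a compact convex set (Facchinei and Pang, 2003). It involves neither paths nor simulation. When links interact only within streets or junctions, it splits into one small problem for each.

### 3.1 Monotone Properties of the Loading and the Supply

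**PROPOSITION 1.**

*(i) The loading $x$ is the gradient of a differentiable concave function on $\mathbb R^m$, and $0\le x_a\le Q$.*

*(ii) For all $c,c'$, writing $z=z(c)$ and $z'=z(c')$,*

$$\langle z-z',c-c'\rangle\ge\vartheta\sum_a|z_a-z_a'|\,|c_a-c_a'|,\qquad\|z-z'\|_2\le\|c-c'\|_2/\mu.$$

*(iii) Let $c\in\mathcal C$. If $c_a=t_a^0$, then $z_a(c)=0$. If $c_a=M$, then $z_a(c)=U_a$ and $x_a(c)\le h/4$.*

PROOF. (i) This fact is standard. The function $S_w$ is concave. Ties have probability zero, so it is differentiable with gradient $(P_{wa})_a$. Hence $x=\nabla G$, where $G(c)=\sum_w\bar q_w\int_0^{S_w(c)}d_w(s)\,ds$. Each term of $G$ is a concave nondecreasing function of a concave function.

(ii) Eqn. (7) says that

$$c=t(z)+\mu z+\xi, \tag{8}$$

where $\xi_a\ge0$ if $z_a>0$, and $\xi_a\le0$ if $z_a<U_a$. Therefore $(\xi_a-\xi'_a)(z_a-z_a')\ge0$ on every link. Subtract the two versions of (8) and multiply by $z-z'$. The first inequality follows from (2), $\vartheta\le1$ and the triangle inequality. We also obtain $\langle z-z',c-c'\rangle\ge\mu\|z-z'\|_2^2$, which gives the second.

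(iii) If $z_a>0$, then (8) gives $c_a>t_a^0$. If $z_a<U_a$, it gives $c_a\le M/2+2Q\mu<M$.

Now let $c_a=M$. If $S_w(c)\ge\bar s$, then $d_w(S_w(c))\le1/(4\rho)$. Otherwise, let $r^*$ be the chosen path. Since $c\ge0$,

$$MP_{wa}(c)\le\mathbb E\,c_{wr^*}=S_w(c)-\mathbb E\,\zeta_{wr^*}\le\bar s+\tau,$$

so $P_{wa}(c)\le1/(4\rho)$. In both cases pair $w$ contributes at most $\bar q_w/(4\rho)$ to (1). □

### 3.2 A Model with Flow-Dependent Penalties

Fix an integer $K\ge2$ and put $\nu=\varepsilon/(4K)$. Given centres $\hat c^1,\dots,\hat c^k\in\mathcal C$ with $k\le K$, define

$$F_a^k(c)=z_a(c)-x_a(c)+\omega_a(z_a(c))\,\psi_a^k(c_a),\qquad\psi_a^k(c_a)=-\frac\varepsilon2+\nu\sum_{j=1}^k\operatorname{sgn}(c_a-\hat c_a^j). \tag{9}$$

Each $\psi_a^k$ is nondecreasing, with values in $[-3\varepsilon/4,-\varepsilon/4]$. Thus, wherever $F^k$ is small, supply exceeds loading by a small multiple of $\omega_a$. The sign terms hold the costs near the centres.

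**PROPOSITION 2.** *On $\mathcal C$ we have $|F_a^k|\le2Q$. Moreover, $F_a^k(c)\le0$ if $c_a=t_a^0$, and $F_a^k(c)\ge0$ if $c_a=M$. Finally,*

$$\langle F^k(c)-F^k(c'),c-c'\rangle\ge\varepsilon\ell\sum_a|z_a(c)-z_a(c')|\,|c_a-c_a'|. \tag{10}$$

PROOF. The first bound follows from the ranges of $z_a$, $x_a$, $\omega_a$ and $\psi_a^k$. At $c_a=t_a^0$ we have $z_a=0$, so $F_a^k\le0$. At $c_a=M$, Proposition 1(iii) and $h\le U_a$ give $F_a^k\ge U_a(1-\frac14-\frac38\sqrt2)>0$.

For (10), write the change in the penalty on link $a$ as

$$\omega_a(z_a)\big[\psi_a^k(c_a)-\psi_a^k(c_a')\big]+\psi_a^k(c_a')\big[\omega_a(z_a)-\omega_a(z_a')\big].$$

After multiplication by $c_a-c_a'$, the first term is nonnegative and the second is at least $-\varepsilon\ell|z_a-z_a'||c_a-c_a'|$. Now add the inequalities from Proposition 1(i) and (ii), and use $\vartheta\ge2\varepsilon\ell$. □

For a list $c_1,\dots,c_N\in\mathcal C$, write $\operatorname{av}$ for the average over the list. Put $z_n=z(c_n)$, $\bar c=\operatorname{av}c_n$ and $\bar z=\operatorname{av}z_n$. The list is *balanced for stage $k$* if

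$$\big|\operatorname{av}F_a^k(c_n)\big|\le\frac\nu{10}\,\omega_a(\bar z_a),\qquad a\in A. \tag{11}$$

Its dispersion, regret and displacement at stage $k$ are

$$\mathcal D=\operatorname{av}\langle F^k(c_n),c_n-\bar c\rangle,\qquad\mathcal R=\operatorname{av}\langle F^k(c_n),c_n-\hat c^k\rangle,$$

$$\mathcal P=\operatorname{av}\sum_a\omega_a(z_{n,a})\,|c_{n,a}-\hat c_a^k|.$$

The dispersion is half the average of $\langle F^k(c_n)-F^k(c_{n'}),c_n-c_{n'}\rangle$ over all pairs $(n,n')$. Hence (10) gives

$$\mathcal D\ge\varepsilon\ell\sum_a|\mathrm{cov}_a|\ge0,\qquad\mathrm{cov}_a=\operatorname{av}\,(z_{n,a}-\bar z_a)(c_{n,a}-\bar c_a). \tag{12}$$

The weights $\omega_a$ may change by large factors from one stage to the next. The following proposition shows that the margin in (10) pays for every such change.

**PROPOSITION 3.** *Let $k<K$. Let $(c_n)$ be balanced for stage $k$, with dispersion $\mathcal D$, and let $\hat c^{k+1}=\bar c$. Let $(c_n')$ be any list in $\mathcal C$, with quantities $\mathcal D',\mathcal R',\mathcal P'$ at stage $k+1$. Then*

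$$\nu\mathcal P'\le2\mathcal R'+3\mathcal D. \tag{13}$$

*If $(c_n')$ is balanced for stage $k+1$, then also*

$$\mathcal D'\le\tfrac{24}{19}\mathcal R'+\tfrac12\mathcal D. \tag{14}$$

PROOF. Put $\bar F=\operatorname{av}F^k(c_n)$. For $c\in\mathcal C$, define

$$\Gamma(c)=\operatorname{av}\langle F^k(c)-F^k(c_n),c-c_n\rangle=\langle F^k(c)-\bar F,c-\bar c\rangle+\mathcal D. \tag{15}$$

By (10), $\Gamma(c)\ge0$. On each link,

$$(z_a(c)-\bar z_a)(c_a-\bar c_a)=\operatorname{av}\,(z_a(c)-z_{n,a})(c_a-c_{n,a})-\mathrm{cov}_a.$$

Taking absolute values and using (10) and (12), we obtain

$$\varepsilon\ell\sum_a|z_a(c)-\bar z_a|\,|c_a-\bar c_a|\le\Gamma(c)+\mathcal D. \tag{16}$$

Let $\bar\Gamma=\operatorname{av}\Gamma(c_n')$ and $X=\operatorname{av}\sum_a\omega_a(\bar z_a)|c_{n,a}'-\bar c_a|$. Since $\omega_a$ is $\ell$-Lipschitz, (16) yields

$$X\le\mathcal P'+(\bar\Gamma+\mathcal D)/\varepsilon. \tag{17}$$

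The new penalty in $F^{k+1}$ contributes exactly $\nu\mathcal P'$ to $\mathcal R'$. So (15), (11), (17) and $\nu\le\varepsilon$ give

$$\mathcal R'=\nu\mathcal P'+\bar\Gamma-\mathcal D+\operatorname{av}\langle\bar F,c_n'-\bar c\rangle\ge\nu\mathcal P'+\bar\Gamma-\mathcal D-\frac\nu{10}X\ge\frac12(\nu\mathcal P'+\bar\Gamma)-\frac32\mathcal D.$$

Therefore

$$\nu\mathcal P'+\bar\Gamma\le2\mathcal R'+3\mathcal D, \tag{18}$$

which proves (13).

Next, let $\bar c'$, $\bar z'$ and $\mathrm{cov}_a'$ refer to the second list. Then

$$(\bar z_a'-\bar z_a)(\bar c_a'-\bar c_a)=\operatorname{av}\,(z'_{n,a}-\bar z_a)(c'_{n,a}-\bar c_a)-\mathrm{cov}'_a.$$

By (16), and by (12) for the second list,

$$\varepsilon\ell\sum_a|\bar z_a'-\bar z_a|\,|\bar c_a'-\bar c_a|\le\bar\Gamma+\mathcal D+\mathcal D'.$$

Hence

$$\sum_a\omega_a(\bar z_a')|\bar c_a'-\bar c_a|\le X+(\bar\Gamma+\mathcal D+\mathcal D')/\varepsilon.$$

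We also have $\mathcal D'=\mathcal R'-\langle\operatorname{av}F^{k+1}(c_n'),\bar c'-\bar c\rangle$. Balance of the second list, (17), $\nu\le\varepsilon/2$ and (18) now give

$$\mathcal D'\le\mathcal R'+\frac1{10}\Big(\nu\mathcal P'+\bar\Gamma+\mathcal D+\frac{\mathcal D'}2\Big)\le\frac65\mathcal R'+\frac25\mathcal D+\frac1{20}\mathcal D'.$$

Rearranging proves (14). □

## 4. SOLUTION ALGORITHM

By Proposition 3, it suffices to produce at each stage a balanced list with small regret. We first estimate the loading without visiting every OD pair.

### 4.1 Estimation of the Loading

Fix an integer $J\ge1$ and $c\in\mathcal C$. Draw a pair $w$ with probability $\bar q_w/Q$. Draw a level $j$, taking $j\in\{1,\dots,J\}$ with probability $2^{-j}$ and $j=0$ with probability $2^{-J}$. Simulate $\kappa2^j$ travellers of pair $w$. For $i\le j$, let $\hat d_i$ be $d_w$ evaluated at the mean perceived cost of the first $\kappa2^i$ of them. Put

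$$\hat d=\hat d_0+2^j(\hat d_j-\hat d_{j-1}),$$

with $\hat d=\hat d_0$ if $j=0$. Simulate one more traveller of pair $w$. Set $g_a=Q\hat d$ on the links of that traveller's path and $g_a=0$ elsewhere.

**PROPOSITION 4.** *The estimate $g$ uses at most $\kappa(J+2)$ travellers in expectation, and*

$$|\mathbb Eg_a-x_a(c)|\le2^{(1-J)/2}Q,\qquad\mathbb Eg_a^2\le20JQ\,(x_a(c)+h). \tag{19}$$

PROOF. The expected count is $\kappa(J+2^{-J})+1$. Condition on $w$, and put $d=d_w(S_w(c))$ and $e=d+1/\rho\le2$. By (3), $\mathbb E(\hat d_i-d)^2\le2^{-i}e$.

The expectation of $\hat d$ telescopes to $\mathbb E\hat d_J$, so its bias is at most $2^{(1-J)/2}$. Moreover, $\mathbb E\hat d_0^2\le4e$ and $\mathbb E(\hat d_j-\hat d_{j-1})^2\le6\cdot2^{-j}e$. Hence $\mathbb E\hat d^2\le(8+12J)e\le20Je$. The last traveller is independent of $\hat d$ given $w$, so averaging over $w$ gives (19). □

### 4.2 The Algorithm and Its Complexity

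Given $\delta\in(0,1)$, let $K$ be the least integer $K\ge2$ with

$$2^K/K\ge4\cdot10^5\,m\Lambda\rho^3/(\delta\varepsilon^3). \tag{20}$$

Thus $K=O(\log(m\Lambda\rho/(\varepsilon\delta)))$. Set

$$\gamma=\frac\nu{400},\qquad I=1+\Big\lceil\tfrac12\log_2(3\rho)\Big\rceil,\qquad J=1+2I+\Big\lceil2\log_2\frac\rho\gamma\Big\rceil,$$

$$V=50JQ,\qquad\Xi=\ln(48I^2m^28^K),\qquad N=\Big\lceil\frac{V\Xi}{\gamma^2h}\Big\rceil.$$

Each link keeps $2I$ weights $\pi_a^{s,\alpha}$, indexed by $s\in\{-1,1\}$ and $\alpha\in\{\gamma2^{-i}:0\le i<I\}$. Put $\eta_\alpha=\alpha/(5V)$. Let $[f]_\alpha$ be the projection of a number $f$ onto $[-1/(2\eta_\alpha),1/(2\eta_\alpha)]$.

**Cost adjustment with flow-dependent penalties**

**Step 0:** (Initialization) Set $\hat c^1=t^0$ and $k=1$.

**Step 1:** (Restart) Set every weight to $2^{-K}NQM/(2I)$.

**Step 2:** (Simulation) For $n=1,\dots,N$, carry out the following.

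- **Step 2.1:** Put $\tilde c_{n,a}=\hat c_a^k+\sum_{s,\alpha}s\,\eta_\alpha\pi_a^{s,\alpha}$. Let $c_n$ be the projection of $\tilde c_n$ onto $\mathcal C$.
- **Step 2.2:** Compute $z_n=z(c_n)$ and draw a fresh estimate $g$ at $c_n$. Put $f_a=z_{n,a}+\omega_a(z_{n,a})\psi_a^k(c_{n,a})-g_a$.
- **Step 2.3:** Multiply each $\pi_a^{s,\alpha}$ by

$$\Upsilon=\exp\Big(\eta_\alpha\big\{(\alpha-s)[f_a]_\alpha-6\alpha(z_{n,a}+h)\big\}\Big).$$

**Step 3:** (New centre) If $k<K$, set $\hat c^{k+1}=\operatorname{av}c_n$, increase $k$ by one and go to Step 1.

**Step 4:** (Output) Return $v=z(\hat c^K)$ and $u=\hat c^K-t(v)-\mu v$.

**THEOREM 1.** *Assume (A1)–(A4) and $0<\varepsilon\le1/2$. Use the flow scale with $\varepsilon\le\vartheta$, or the capacity scale with any $\vartheta\ge0$. With probability at least $1-\delta$, the output is an $\varepsilon$-solution with $t(v)+u\in\mathcal C$, and*

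$$0<v_a-x_a(t(v)+u)<\varepsilon\,\omega_a(v_a),\qquad a\in A. \tag{21}$$

*The expected number of simulated travellers is*

$$O\Big(\frac{\kappa Q}{h\varepsilon^2}\,\log^6\frac{m\Lambda Q}{h\varepsilon\delta}\Big). \tag{22}$$

*The supply $z$ is evaluated $O(\rho\varepsilon^{-2}K^5)$ times. The implied constants are absolute.*

By (21), the loading induced by the returned costs respects every capacity. It is an exact constrained equilibrium of the same network with an added background flow of less than $\varepsilon\omega_a(v_a)$ on each link.

The proof needs one more proposition. Let $\mathcal D_k,\mathcal R_k,\mathcal P_k$ refer to the list produced at stage $k$, and put $\Omega=2^{-K}mQM$.

**PROPOSITION 5.** *Conditionally on the earlier stages, $\mathbb E\mathcal R_k\le\Omega$, and the list of stage $k$ is balanced with probability at least $1-2^{-K}$.*

PROOF. Fix a link and drop its index. Write $F_n=F_a^k(c_n)$ and $y_n=z_n+h$. Let $\mathbb E_n$ denote expectation given everything before the draw at iteration $n$.

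*Moment bounds.* The known part of $f$ lies in $[-\omega_a,z_n]$, so its square is at most $3Qy_n$. Since $\psi_a^k<0$, we also have $0\le x_a(c_n)+h\le y_n-F_n$. Proposition 4 and the choice of $J$ give, for every $\alpha$ in the grid,

$$|\mathbb E_nf-F_n|\le\alpha h/2,\qquad\mathbb E_nf^2\le6Qy_n+40JQ(y_n-F_n)\le V(2y_n-F_n).$$

Write $\eta=\eta_\alpha$. We have $|f-[f]_\alpha|\le\eta f^2/2$, and $e^p\le1+p+p^2$ for $|p|\le1$. Therefore, for $|b|\le2$,

$$\mathbb E_ne^{b\eta[f]_\alpha}\le1+b\eta F_n+\eta\alpha h+5\eta^2V(2y_n-F_n)\le1+\eta\{(b-\alpha)F_n+3\alpha y_n\}. \tag{23}$$

Take $b=\alpha-s$ and $p=3\eta\alpha y_n$. Since $\eta|F_n|\le1/2$, we have $1-s\eta F_n+p\le(1-s\eta F_n)e^{2p}$. This gives the first inequality below, and $b=s-\alpha$ gives the second:

$$\mathbb E_n\Upsilon\le1-s\eta F_n,\qquad\mathbb E_n\Upsilon^{-1}\le\exp\big(\eta\{(s-2\alpha)F_n+9\alpha y_n\}\big). \tag{24}$$

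*Regret.* Let $\Pi_n$ be the sum of the link's weights before iteration $n$. The boundary signs in Proposition 2 imply $F_n(\tilde c_n-c_n)\ge0$. Hence (24) gives

$$\mathbb E_n\Pi_{n+1}\le\Pi_n-F_n(\tilde c_n-\hat c^k)\le\Pi_n-F_n(c_n-\hat c^k).$$

Summing over $n$,

$$\mathbb E\,\Pi_{N+1}+\mathbb E\sum_nF_n(c_n-\hat c^k)\le2^{-K}NQM. \tag{25}$$

Dividing by $N$ and summing over the links proves $\mathbb E\mathcal R_k\le\Omega$.

*Balance.* Since $|F_n(c_n-\hat c^k)|\le2QM$, (25) also gives $\mathbb E\,\Pi_{N+1}\le3NQM$. Let $\bar F$ and $\bar y$ be the averages of $F_n$ and $y_n$. By the second part of (24), for each $(s,\alpha)$ the variable

$$Z=\frac{\pi_1^{s,\alpha}}{\pi_{N+1}^{s,\alpha}}\exp\big(-\eta N\{(s-2\alpha)\bar F+9\alpha\bar y\}\big)$$

has expectation at most one, where the subscripts denote initial and final weights.

Put $p_0=2^{-K}/m$. By Markov's inequality, with probability at least $1-p_0$, all $2I$ variables $Z$ are at most $4I/p_0$ and $\Pi_{N+1}\le6NQM/p_0$. On this event,

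$$-\eta N\{(s-2\alpha)\bar F+9\alpha\bar y\}\le\ln\frac{48I^22^K}{p_0^2}=\Xi.$$

Choose $s$ so that $-s\bar F=|\bar F|$. Since $\alpha\le1/4$ and $N\ge V\Xi/(\gamma^2h)$, we obtain

$$|\bar F|\le18\alpha\bar y+10\gamma^2h/\alpha\qquad\text{for every }\alpha\text{ in the grid}.$$

As $h\le\bar y\le3Q$, the grid contains a point of $(\alpha^*/2,\alpha^*]$, where $\alpha^*=\gamma\sqrt{h/\bar y}$. At that point the bound gives

$$|\bar F|\le38\gamma\sqrt{h\bar y}\le\frac\nu{10}\,\omega_a(\bar z).$$

A union bound over the $m$ links completes the proof. □

PROOF OF THEOREM 1. The numbers $I$, $J$ and $\Xi$ are $O(K)$, and $1/\gamma=O(K/\varepsilon)$. Thus $N=O(\rho\varepsilon^{-2}K^4)$. The algorithm evaluates $z$ at $KN+1$ points and simulates at most $KN\kappa(J+2)$ travellers in expectation. This proves both counts.

*Contraction.* We always have $\mathcal D_k,|\mathcal R_k|,\mathcal P_k\le2mQM$. Inequality (14) holds when stages $k$ and $k+1$ are both balanced. Otherwise, which has probability at most $2\cdot2^{-K}$, it fails by at most $5mQM$. Proposition 5 therefore gives

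$$\mathbb E\mathcal D_{k+1}\le\tfrac12\mathbb E\mathcal D_k+12\Omega.$$

Starting from $\mathcal D_1\le2^{K+1}\Omega$, we obtain $\mathbb E\mathcal D_{K-1}\le32\Omega$. In the same way, (13) gives

$$\nu\,\mathbb E\mathcal P_K\le(2+96+5)\Omega=103\Omega.$$

From now on $(c_n)$ is the list of stage $K$. Put $\Delta=\operatorname{av}\|c_n-\hat c^K\|_1$. Since $\omega_a\ge h$,

$$\mathbb E\Delta\le\mathbb E\mathcal P_K/h\le412K2^{-K}m\rho M/\varepsilon.$$

By Markov's inequality, Proposition 5 and (20), with probability at least $1-\delta$ the list is balanced and

$$\Delta\le\frac{\mu\varepsilon h}{40}=\frac{\varepsilon^2M}{800\Lambda\rho^2}.$$

We work on this event.

*Residual.* Proposition 1(ii) and (A3) give

$$\operatorname{av}|z_{n,a}-v_a|\le\frac{\varepsilon h}{40},\qquad\operatorname{av}|x_a(c_n)-x_a(\hat c^K)|\le\frac{\varepsilon h}{40}. \tag{26}$$

So both $\operatorname{av}\omega_a(z_{n,a})$ and $\omega_a(\bar z_a)$ are within $\omega_a(v_a)/160$ of $\omega_a(v_a)$. Average (9) over the list, and use (11) with $\nu/10\le\varepsilon/80$, together with the range of $\psi_a^K$. This gives

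$$0.2\,\varepsilon\omega_a(v_a)\le\bar z_a-\operatorname{av}x_a(c_n)\le0.8\,\varepsilon\omega_a(v_a).$$

By (26),

$$0.15\,\varepsilon\omega_a(v_a)\le v_a-x_a(\hat c^K)\le0.85\,\varepsilon\omega_a(v_a). \tag{27}$$

*Complementarity.* By (27), every $v_a$ is positive. The output $u$ is the vector $\xi$ in (8), so $u\ge0$, and $u_a=0$ unless $v_a=U_a$. Also $v_a\le Q+\frac12\sqrt3\,Q<2Q$. Hence $v_a=U_a$ can occur only when $U_a=H_a$, and (5) holds.

Finally, $t(v)+u=\hat c^K-\mu v$ lies in $\mathcal C$. By (A3), its loading differs from $x(\hat c^K)$ by at most $(\Lambda Q/M)\,2Q\mu=\varepsilon h/10$ on each link. Together with (27), this proves (21). □

**COROLLARY 1.** *Under (A1)–(A4), conditions (4)–(5) have a solution, and all solutions have the same link flows. Run the algorithm with $h$ fixed, with admissible accuracies $\varepsilon_i\to0$, and with $\sum_i\delta_i<\infty$. Almost surely, the flows converge to the equilibrium flows, the multipliers are bounded, and every cluster point solves (4)–(5).*

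PROOF. By the Borel–Cantelli lemma, all but finitely many outputs satisfy the conclusion of Theorem 1. These outputs lie in $\mathcal V\times[0,M]^m$. By continuity, their cluster points solve (4)–(5). It remains to prove uniqueness of the flows.

Let $(v,u)$ and $(v',u')$ be solutions, with costs $c=t(v)+u$ and $c'=t(v')+u'$. By (2) and (5), $\langle c-c',v-v'\rangle\ge0$. Concavity of $G$ gives

$$G(c')\le G(c)+\langle v,c'-c\rangle,\qquad G(c)\le G(c')+\langle v',c-c'\rangle.$$

Adding them shows that both are equalities. So $c'$, like $c$, maximizes $G-\langle v,\cdot\rangle$ on $\mathbb R^m$. Therefore $v'=\nabla G(c')=v$. □

## 5. ANALYTICAL EXAMPLES

### 5.1 Values of the Constants

Suppose that $t$ is strongly monotone with modulus $\mu_0$ and $L_0$-Lipschitz on $\mathcal V$. This holds for some $\mu_0,L_0>0$ if its Jacobian is continuous and positive definite there. The Cauchy–Schwarz inequality then gives (2) with $\vartheta=\mu_0/L_0$. If $t$ splits into blocks, the smallest margin of a block is a margin for $t$, however many blocks there are.

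The numerical example of Meng et al. (2014) uses two-way streets, with

$$t_a(v)=t_a^0\Big[1+0.03\Big(\frac{v_a+0.5v_{\hat a}}{1.5h_a}\Big)^4\Big], \tag{28}$$

where $\hat a$ is the opposite link and $h_a$ is the physical capacity. Its demand is exponential, and its errors are sums of independent normal link errors with variances $\beta t_a^0$. The parameters are $\beta=0.1$ and a demand decay rate $\lambda\le0.05$.

**PROPOSITION 6.**

*(i) If the two directions of each street have equal parameters, then (28) satisfies (2) with $\vartheta=1/4$.*

*(ii) Suppose that each $d_w$ is $\lambda$-Lipschitz. If $\mathbb E\max_r\zeta_{wr}^2\le\sigma^2$, then (A4) holds with $\kappa=\lceil\rho\lambda^2\sigma^2\rceil$. If the errors are sums of independent link errors with unimodal densities bounded by $\varphi$, then (A3) holds with $\Lambda=\max\{1,mM(\lambda+\varphi)\}$.*

*(iii) Let $d_w(s)=\min(1,e^{-\lambda s})$. If the path errors are centred and jointly normal with variances at most $\sigma^2$, then (A4) holds with $\kappa=\lceil8\lambda^2\sigma^2\rceil$.*

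*(iv) For the same demand, let $t^0>0$ and let the link errors be independent $N(0,\beta t_a^0)$ variables conditioned to lie in $[-t_a^0/2,t_a^0/2]$. Then (A4) holds with $\kappa=\lceil8\lambda\beta\rceil$ on every network.*

PROOF. (i) Rescale the two functions of a street by factors in $[3/4,5/4]$. Their Jacobian has rows $(e_1,e_1/2)$ and $(e_2/2,e_2)$. Either both $e_i$ vanish, or their ratio lies in $[3/40,40/3]$, because the two quantities $v_a+0.5v_{\hat a}$ differ by a factor of at most two. The symmetric part is positive semidefinite when $16e_1e_2\ge(e_1+e_2)^2$. This holds for ratios in $[7-4\sqrt3,\,7+4\sqrt3]$, which contains the above interval.

(ii) The minimum perceived cost differs from $\min_rc_{wr}$ by at most $\max_r|\zeta_{wr}|$. Its variance is thus at most $\sigma^2$, which gives (3). For the second claim, shifting a unimodal density by $b$ moves it by at most $\varphi|b|$ in total variation. Hence $P_{wa}$ is $\varphi$-Lipschitz in the $1$-norm, while $S_w$ is $1$-Lipschitz in that norm.

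(iii) Write $S=S_w(c)$, $d=d_w(S)$ and $Y=\hat S_n-S$. The minimum perceived cost is a $\sigma$-Lipschitz function of a standard normal vector. Gaussian concentration gives $\mathbb Ee^{bY}\le e^{b^2\sigma^2/(2n)}$ (Boucheron et al., 2013). Since $\ln d_w$ is $\lambda$-Lipschitz and $\mathbb Ee^{\pm\lambda Y}\ge1$, the left side of (3) is at most

$$d^2\sum_\pm\mathbb E(e^{\pm\lambda Y}-1)^2\le2d^2\big(e^{2\lambda^2\sigma^2/n}-1\big)\le8\lambda^2\sigma^2d/n.$$

(iv) We use the Herbst argument. Independent normal variables with variances $\sigma_i^2$, each conditioned on an interval, satisfy the logarithmic Sobolev inequality $\operatorname{Ent}(\phi^2)\le2\,\mathbb E\sum_i\sigma_i^2(\partial_i\phi)^2$ (Bakry and Émery, 1985).

Every perceived link cost is at least $t_a^0/2$. Hence $\sum_i\sigma_i^2(\partial_i\hat S_n)^2\le2\beta\hat S_n/n$. Put $\Psi(b)=\ln\mathbb Ee^{-b\hat S_n}$. Taking $\phi=e^{-b\hat S_n/2}$ gives $(\Psi(b)/b)'\le-(\beta/n)\Psi'(b)$. Integration from zero yields $\Psi(b)\le-bS/(1+b\beta/n)$.

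Take $b=2\lambda$ and $p=2\lambda\beta/n\le1/4$. Then $\mathbb E\,d_w(\hat S_n)^2\le d^{2-2p}$, while $\mathbb E\,d_w(\hat S_n)\ge d$ by Jensen's inequality. The left side of (3) is therefore at most

$$d^{2-2p}-d^2\le2p\,d^{3/2}\ln(1/d)\le2pd\le\kappa d/n.\qquad\square$$

With the parameters above, equal parameters in the two directions and the truncated errors of (iv), we have $\vartheta=1/4$ and $\kappa=1$ on a network of any size. For $\varepsilon\le1/4$, the count (22) is then $\tilde O(Q/(h\varepsilon^2))$.

### 5.2 A Lower Bound

**THEOREM 2.** *Let $\kappa\ge1$ be an integer, $h\le v^\circ\le Q/2$ and $\varepsilon\le1/100$. There are two instances satisfying (A1)–(A4), with these $Q,h,\kappa$, with $\vartheta=1$, and with $\Lambda$ polynomial in $\kappa\rho$, that have the following properties. They differ only in their error distributions, and all their equilibrium link flows lie in $[v^\circ/2,v^\circ]$. Suppose an algorithm learns about the errors only by sampling, and returns a flow-scale $\varepsilon$-solution with probability at least $7/8$ on both. Then, on at least one of them, it draws at least $10^{-5}\kappa Q/(h\varepsilon^2)$ travellers in expectation.*

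PROOF. Take one OD pair with $\bar q=Q$, joined by two parallel links with $t\equiv1$ and no capacity constraints. The two errors are independent $N(0,\sigma^2)$ variables. In the first instance $\sigma=1$. In the second, $\sigma=1-p$, where

$$p=20\sqrt\pi\,\varepsilon/\sqrt{\kappa\rho}\le1/2.$$

At equilibrium $u=0$ and $S=1-\sigma/\sqrt\pi$.

Put $d_0=v^\circ/Q$, $\lambda_1=\frac12\sqrt{\kappa d_0}$ and $\lambda_2=\frac12\sqrt{\kappa/\rho}\le\lambda_1$. Define a continuous, piecewise linear demand share $d$ as follows.

- It starts at $1$ and falls with slope $-\lambda_1$, taking the value $2d_0$ at $1-1/\sqrt\pi$.
- It reaches $d_0$ at a point $s_1$ and stays at $d_0$ until $s_1+2\sqrt\rho$.
- It then falls to zero with slope $-\lambda_2$.

We check (A4). By the Gaussian Poincaré inequality, $\operatorname{Var}\hat S_n\le1/n$ at every cost vector. If $S\le s_1+2\sqrt\rho$, then $d(S)\ge d_0$, and the left side of (3) is at most $\lambda_1^2/n\le\kappa d_0/n$. Otherwise, Chebyshev's inequality bounds it by

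$$\lambda_2^2/n+\Pr(\hat S_n<s_1)\le\frac{\kappa}{4\rho n}+\frac1{4\rho n}\le\frac\kappa{\rho n}.$$

Proposition 6(ii) gives a common $\Lambda$ that is polynomial in $\kappa\rho$.

Each link carries $v^\circ$ in the first instance. In the second it carries

$$v^\circ-Q\lambda_1p/(2\sqrt\pi)=v^\circ-5\varepsilon\sqrt{hv^\circ}.$$

Any $\varepsilon$-solution has $v_a\le3v^\circ$, and hence error at most $2\varepsilon\sqrt{hv^\circ}$. It therefore identifies the instance.

Suppose that the expected number of draws is at most $\bar n$ on both instances. Stopping after $\lfloor8\bar n\rfloor$ draws gives a test that is correct with probability at least $3/4$ on each. The Kullback–Leibler divergence of one draw, even if both errors are revealed, is

$$-2\ln(1-p)-2p+p^2\le3p^2.$$

Pinsker's inequality requires $8\bar n\cdot3p^2\ge1/2$. Thus $\bar n\ge\kappa\rho/(19200\pi\varepsilon^2)$, which proves the claim. □

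In these instances the task is a single network loading. Up to logarithmic factors, Theorem 1 shows that congestion, asymmetric interactions and capacity constraints add nothing to the worst-case sampling cost, provided that $\varepsilon\le\vartheta$.

## 6. CONCLUSIONS

Meng et al. (2014) proved convergence for the capacity-constrained asymmetric SUE problem when the inner equilibria are computed exactly. Under (A1)–(A4), this paper gives a finite guarantee that accounts for all of the simulation error. When $\varepsilon\le\vartheta$, the residual on each link is at most of the order of the sampling error of one loading at that link's own flow, with a floor of $\varepsilon h$. The number of simulated travellers is optimal among sampling algorithms, up to logarithmic factors.

The result has limits. It bounds the residual of the equilibrium conditions, and gives no rate for the distance to the equilibrium. It assumes exact evaluation of the deterministic supply (7). The lower bound does not cover methods that integrate a known error distribution analytically. The numerical constants are large, and the algorithm has not been tested on networks.

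Two questions remain open: whether the flow scale can be attained at the same cost when $\vartheta=0$, and how far the power of the logarithm in (22) can be reduced.
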